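\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}

\journal{}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the State Tracking Guarantee in Adaptive Control of
Piecewise Affine Systems with Dwell Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the main theorem of Liu and Buss on
model reference adaptive control of piecewise affine systems. Under matching,
decay rate and dwell time conditions, the theorem states that all closed-loop
signals are bounded and that a tracking error starting below an auxiliary
bound never reaches the prescribed bound. We divide the active Lyapunov matrix
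by the square of the auxiliary bound and obtain a time-varying Lyapunov matrix
common to all modes. One differential inequality then controls both the
tracking error and the reference state, and no stability theorem for switched
systems is needed. The controller is unchanged, and the proof admits a shorter
dwell time. The same inequality bounds the solutions of the projection-based
scheme under sufficiently small unmatched disturbances. This recovers the
robust theorem of Liu and Buss after the correction of an inverted fraction,
without which that statement is false.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}
A piecewise affine (PWA) system follows one of finitely many affine models,
selected by the region that contains its state and input. If the models are
unknown, model reference adaptive control (MRAC) tunes one set of gains per
region so that the plant follows a reference system. Switching is the main
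obstacle in the analysis. It is harmless when the reference modes share a
Lyapunov function \citep{di2013hybrid}. With one Lyapunov matrix per mode, a
dwell time is usually imposed to offset the jumps of the Lyapunov function
\citep{sang2012adaptive,kersting2017direct}.

A second line of work asks for an error bound that is fixed in advance and
holds during the transient. Prescribed performance control
\citep{bechlioulis2008robust} and barrier Lyapunov functions
\citep{tee2011control} provide such bounds for outputs, and set-theoretic MRAC
\citep{arabi2018set,arabi2019set} provides them for a weighted norm of the
state error. \citet{liu2021model} carried set-theoretic MRAC over to PWA
systems. They place the barrier at an auxiliary bound, which decays between
switches and is enlarged at each switch.

The proof of their Theorem~1 has three parts. The auxiliary bound is compared
with the prescribed one by deriving a logarithmic threshold for each switching
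interval and maximizing over the intervals. The reference state is bounded by
means of a second Lyapunov function, the dwell time theory of
\citet{morse1996supervisory} and \citet{hespanha1999stability}, and a
comparison of two dwell times. Finally, the barrier Lyapunov function is
analyzed in a flow phase and a jump phase. This is the only proof we know.
Our comparisons refer to the arXiv text; we have not examined the proofs in
the later dissertation \citep{liu2023thesis}.

This paper makes two contributions. The first is a shorter proof of that
theorem. The active Lyapunov matrix divided by the squared auxiliary bound
satisfies a Lyapunov inequality in every mode and never jumps upward. This
fact removes the second part of the original proof, including the theory it
cites, and reduces the third to one line of differentiation. We replace the
first part by a term-by-term comparison, which also lowers the required dwell
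time. The second contribution is a proof of the robust theorem from the same
inequality, with a necessary correction of its disturbance condition.

The controller, the reset rule and the barrier Lyapunov function are due to
\citet{liu2021model}, as is the observation that the reset prevents upward
jumps of this function. Normalizing an error by its bound is a familiar device
\citep{bechlioulis2008robust,tee2011control}. Time-varying Lyapunov matrices
without upward jumps were used by \citet{allerhand2011robust} and, in adaptive
control, by \citet{yuan2017adaptive,yuan2021lyapunov}. Those works construct
them from matrix inequalities or differential Lyapunov equations. Our point is
that the design of Liu and Buss already contains such a matrix, and that it
serves the reference system as well as the error system.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:method} proves the
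main theorem from two lemmas, whose proofs are in the appendices.
Section~\ref{sec:robust} treats disturbances, and Section~\ref{sec:num}
evaluates the dwell time in an example.

\textit{Notations:} For symmetric matrices, $X\preceq Y$ ($X\prec Y$) means
that $Y-X$ is positive semidefinite (definite), and $\lambda_{\min}$,
$\lambda_{\max}$ are the extreme eigenvalues. We write
$\|v\|_X=(v^TXv)^{1/2}$ for $X\succ0$, $\|v\|_2$ for the Euclidean norm and
$\tr$ for the trace.

\section{Preliminaries and Problem Statement}
\label{sec:pre}
The plant and the reference system are
\begin{align}
\dot x&=A_ix+B_iu+f_i, \label{eq:plant}\\
\dot x_m&=A_{mi}x_m+B_{mi}r+f_{mi}, \label{eq:ref}
\end{align}
with $x,x_m\in\mathbb R^n$, $u,r\in\mathbb R^p$ and a bounded measurable input
$r$. In equations along a trajectory, $i=\sigma(t)\in\mathcal I=\{1,\dots,s\}$
is the active mode, and $\chi_j(t)$ is the indicator of $\sigma(t)=j$. The
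signal $\sigma$ is right-continuous and piecewise constant on $[t_0,\infty)$.
Its switching instants $t_1<t_2<\cdots$ do not accumulate.

In a PWA system, $\sigma(t)$ is the index of the region containing
$(x(t),u(t))$. As in \citet{liu2021model}, the dwell time will be a hypothesis
on this signal, so sliding motions are excluded. We treat $\sigma$ as a given
function of time. This loses nothing, because a PWA trajectory solves the same
equations with its own switching signal.

Let $P_i\succ0$, $\alpha_i>0$ and $\mu\geq1$ satisfy
\begin{equation}
\label{eq:lyap}
A_{mi}^TP_i+P_iA_{mi}\preceq-2\alpha_iP_i,\qquad P_j\preceq\mu P_i,
\qquad i,j\in\mathcal I.
\end{equation}
Liu and Buss assume $A_{mi}^TP_i+P_iA_{mi}=-Q_i\prec0$, in which case
\eqref{eq:lyap} holds with
\begin{equation}
\label{eq:constants}
\alpha_i=\frac{\lambda_{\min}(Q_i)}{2\lambda_{\max}(P_i)},\qquad
\mu=\max_{i,j}\frac{\lambda_{\max}(P_i)}{\lambda_{\min}(P_j)}.
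\end{equation}

The parameters $A_i,B_i,f_i$ are unknown. We keep the original matching
conditions: there are nominal gains $K_i^*=[K_{xi}^*,K_{ri}^*,K_{fi}^*]$ and
known matrices $S_i$ such that
\begin{equation}
\label{eq:matching}
\begin{gathered}
A_{mi}=A_i+B_iK_{xi}^*,\quad B_{mi}=B_iK_{ri}^*,\quad
f_{mi}=f_i+B_iK_{fi}^*,\\
M_i\triangleq(K_{ri}^*S_i)^{-1}=M_i^T\succ0 .
\end{gathered}
\end{equation}
In particular, $B_{mi}S_iM_i=B_i$. The controller is
\begin{equation}
\label{eq:controller}
u=K_iw,\qquad K_i=[K_{xi},K_{ri},K_{fi}],\qquad w=[x^T,r^T,1]^T.
\end{equation}
With $\tilde K_i=K_i-K_i^*$, the tracking error $e=x-x_m$ obeys
\begin{equation}
\label{eq:error}
\dot e=A_{mi}e+B_i\tilde K_iw.
\end{equation}
It is measured with the weight $P=P_{\sigma(t)}$ against the performance
function
\[
\rho(t)=\rho_\infty+(\rho_0-\rho_\infty)\mathrm e^{-l(t-t_0)},
\qquad \rho_0>\rho_\infty>0,\quad l>0.
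\]

\begin{problem}
Show that the adaptation laws of \citet{liu2021model} keep the closed loop
stable and ensure $\|e(t)\|_P<\rho(t)$ for all $t\geq t_0$, under hypotheses
no stronger than theirs.
\end{problem}

\section{Adaptive Control Design}
\label{sec:method}
We recall the auxiliary bound, introduce the normalized Lyapunov matrix and
express the adaptation laws in terms of it. The stability proof follows.

\subsection{Auxiliary Performance Bound}
For $g,h>0$, put $a=g/h$. The auxiliary bound of Liu and Buss is generated by
\begin{equation}
\label{eq:eps}
\dot\epsilon=-h\epsilon+g=-h(\epsilon-a),\qquad
\epsilon(t_k)=\sqrt\mu\,\epsilon(t_k^-)\quad(k\geq1),
\end{equation}
and their requirements on its parameters are
\begin{equation}
\label{eq:parameters}
a<\epsilon(t_0)<\rho_0,\qquad h>l,\qquad \rho_\infty>\sqrt\mu\,a.
\end{equation}
We use the dwell time condition
\begin{equation}
\label{eq:dwell}
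t_k-t_{k-1}\geq\max\Big\{\frac{\ln\Lambda}{h},\frac{\ln\sqrt\mu}{h-l}\Big\}
\quad(k\geq1),\qquad
\Lambda\triangleq\frac{\sqrt\mu\,(\rho_\infty-a)}{\rho_\infty-\sqrt\mu\,a}.
\end{equation}
The original condition is $t_k-t_{k-1}\geq(\ln\Lambda)/(h-l)$. It implies
\eqref{eq:dwell}, because $\Lambda\geq\sqrt\mu\geq1$.

\begin{lemma}
\label{lem:eps}
If \eqref{eq:eps}--\eqref{eq:dwell} hold, then $a<\epsilon(t)<\rho(t)$ for all
$t\geq t_0$.
\end{lemma}
The proof is given in \ref{apd:eps}. We now define the normalized Lyapunov
matrix
\[
\Pi(t)\triangleq\frac{P_{\sigma(t)}}{\epsilon^2(t)},\qquad\text{so that}\qquad
\|v\|_\Pi=\frac{\|v\|_P}{\epsilon}.
\]
The next lemma, which needs no dwell time, says that $\Pi$ is a Lyapunov
matrix for all modes at once.

\begin{lemma}
\label{lem:Pi}
Assume \eqref{eq:lyap}, \eqref{eq:eps}, $\epsilon\geq a$ and
$h\leq\min_i\alpha_i$, and put $g_i=\alpha_ia\geq g$. If $v$ is locally
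absolutely continuous and $\dot v=A_{mi}v+b$, then $\|v\|_\Pi$ has no upward
jumps and, almost everywhere,
\begin{equation}
\label{eq:key}
\frac12\frac{\mathrm d}{\mathrm dt}\|v\|_\Pi^2
\leq-\frac{g_i}{\epsilon}\|v\|_\Pi^2+v^T\Pi b
\leq\frac{\|v\|_\Pi}{\epsilon}\big(\|b\|_P-g_i\|v\|_\Pi\big).
\end{equation}
\end{lemma}
The proof is given in \ref{apd:Pi}.

We integrate such inequalities as follows. Let $U$ be locally absolutely
continuous on each interval of constant mode and have no upward jumps. If
$\dot U\leq0$ almost everywhere, then $U$ is non-increasing. If this is known
only where $U>c$, then $\max\{U,c\}$ is non-increasing, and so
$U\leq\max\{U(t_0),c\}$.

\subsection{Adaptation Laws}
Put $z=\|e\|_\Pi^2$. For $z<1$, the barrier function of Liu and Buss and its
derivative with respect to $\|e\|_P^2$ are
\[
\phi=\frac{\|e\|_P^2}{\epsilon^2-\|e\|_P^2}=\frac{z}{1-z},\qquad
\phi_d=\frac{\epsilon^2}{(\epsilon^2-\|e\|_P^2)^2}
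=\frac{1}{\epsilon^2(1-z)^2}.
\]
Their three adaptation laws are the block columns of
\begin{equation}
\label{eq:law}
\dot K_j=-\chi_j\phi_dS_j^TB_{mj}^TP_j\,ew^T
=-\chi_j\frac{S_j^TB_{mj}^T\Pi\,ew^T}{(1-z)^2},\qquad j\in\mathcal I.
\end{equation}
Let $V_\theta=\sum_j\tr(\tilde K_j^TM_j\tilde K_j)$. Only the active gain
moves, and $M_iS_i^TB_{mi}^T=B_i^T$. Therefore
\begin{equation}
\label{eq:Vtheta}
\dot V_\theta=2\tr(\tilde K_i^TM_i\dot K_i)
=-\frac{2e^T\Pi B_i\tilde K_iw}{(1-z)^2}.
\end{equation}

\subsection{Stability Analysis}
By the \emph{closed-loop signals} we mean $x,x_m,u,\phi,\phi_d$ and all
$K_j,\dot K_j$. We call the closed loop \emph{stable} if these are bounded and
$(e,\tilde K_1,\dots,\tilde K_s)=0$ is Lyapunov stable.

\begin{theorem}
\label{thm:main}
Let the plant \eqref{eq:plant} and the reference system \eqref{eq:ref}, with
bounded $r$, satisfy \eqref{eq:lyap} and \eqref{eq:matching}. Apply the
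controller \eqref{eq:controller} with the adaptation laws \eqref{eq:law}, and
let $\epsilon$ and the switching signal satisfy
\eqref{eq:eps}--\eqref{eq:dwell}. If
\[
h\leq\min_{i\in\mathcal I}\alpha_i\qquad\text{and}\qquad
\|e(t_0)\|_P<\epsilon(t_0),
\]
then the solution exists on $[t_0,\infty)$, the closed loop is stable, and
\[
\|e(t)\|_P<\epsilon(t)<\rho(t)\qquad\text{for all }t\geq t_0.
\]
\end{theorem}

With the constants \eqref{eq:constants}, the rate condition of Liu and Buss
reads $h<\min_i\alpha_i$. Hence Theorem~\ref{thm:main} contains their
Theorem~1.

\begin{proof}
By Lemma~\ref{lem:eps}, $a\leq\epsilon\leq\rho_0$, so $\|\cdot\|_\Pi$ is
equivalent to $\|\cdot\|_2$ uniformly in time. The closed-loop equations are
locally Lipschitz in the state on the domain $z<1$, which contains the initial
point. Consider the maximal solution in this domain, and let
\[
V=\frac{z}{1-z}+V_\theta .
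\]

Apply Lemma~\ref{lem:Pi} with $v=e$ and $b=B_i\tilde K_iw$. Since $z/(1-z)$
increases with $z$ and $V_\theta$ is continuous, $V$ has no upward jumps. By
\eqref{eq:Vtheta} and the first inequality in \eqref{eq:key},
\begin{equation}
\label{eq:Vdot}
\dot V=\frac{\dot z-2e^T\Pi B_i\tilde K_iw}{(1-z)^2}
\leq-\frac{2g_iz}{\epsilon(1-z)^2}\leq0.
\end{equation}
Thus $V\leq V(t_0)$. This bounds the gains and gives
\begin{equation}
\label{eq:margin}
z\leq\frac{V(t_0)}{1+V(t_0)}<1.
\end{equation}
It also gives Lyapunov stability, since $V\geq z+V_\theta$ and $V(t_0)$ tends
to zero with the initial errors.

Apply Lemma~\ref{lem:Pi} again, with $v=x_m$ and $b=B_{mi}r+f_{mi}$, and put
$\bar b=\sup_t\|b\|_P<\infty$. The right-hand side of \eqref{eq:key} is
negative whenever $\|x_m\|_\Pi>\bar b/g$. Hence
\begin{equation}
\label{eq:xm}
\|x_m\|_\Pi\leq\max\{\|x_m(t_0)\|_{\Pi(t_0)},\ \bar b/g\}.
\end{equation}

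By \eqref{eq:margin} and \eqref{eq:xm}, the signals $\phi$, $\phi_d$, $x_m$
and $x=x_m+e$ are bounded, and therefore so are $w$, $u$ and $\dot K_j$. The
solution stays bounded and away from $z=1$, also across resets, so it exists
for all $t\geq t_0$. Finally, $z<1$ means $\|e\|_P<\epsilon$, and
$\epsilon<\rho$ by Lemma~\ref{lem:eps}.
\end{proof}

The result of Liu and Buss for a common Lyapunov matrix needs no further
computation.

\begin{corollary}
\label{cor:common}
Consider \eqref{eq:plant} and \eqref{eq:ref} with bounded $r$, and assume
\eqref{eq:matching} and \eqref{eq:lyap} with $P_1=\dots=P_s$. Apply
\eqref{eq:controller} and \eqref{eq:law} with $\epsilon=\rho$. If
$l\leq\min_i\alpha_i$ and $\|e(t_0)\|_P<\rho_0$, then the closed loop is stable
and $\|e\|_P<\rho$ on $[t_0,\infty)$, for every switching signal whose
switching instants do not accumulate.
\end{corollary}
\begin{proof}
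The function $\epsilon=\rho$ satisfies \eqref{eq:eps} with $h=l$,
$a=\rho_\infty$ and $\mu=1$, and $a\leq\epsilon\leq\rho_0$ is immediate. The
preceding proof therefore gives stability and $\|e\|_P<\epsilon$ without
Lemma~\ref{lem:eps}.
\end{proof}

\begin{remark}
The dwell time enters only through Lemma~\ref{lem:eps}. By \eqref{eq:xm}, a
fixed multiple of $\epsilon$ dominates $\|x_m\|_P$. Any switching signal that
keeps $\epsilon$ below $\rho$ thus keeps the reference state bounded, which is
why the reference system needs no stability theory of its own.
\end{remark}

\begin{remark}
Under the hypotheses of Theorem~\ref{thm:main}, we also have $e(t)\to0$.
Indeed, \eqref{eq:Vdot} gives $\dot V\leq-2gz/\rho_0$, so $\|e\|_2^2$ is
integrable on $[t_0,\infty)$. It is Lipschitz by \eqref{eq:error}, and an
integrable Lipschitz function tends to zero (Barbalat's lemma).
\end{remark}

\section{Robust Adaptive Control}
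\label{sec:robust}
We now add a disturbance, which need not be matched:
\begin{equation}
\label{eq:plant_d}
\dot x=A_ix+B_iu+f_i+d(x,u,t),\qquad\|d\|_2\leq\bar d.
\end{equation}
Following \citet{liu2021model}, we assume that each $M_j$ is diagonal and that
each entry of $K_j$ has a known compact interval containing its nominal and
initial values. The adaptation laws become
\begin{equation}
\label{eq:law_d}
\dot K_j=\chi_j\big(-\phi_dS_j^TB_{mj}^TP_j\,ew^T+F_j\big).
\end{equation}
The projection term $F_j$ cancels the update of an entry that sits at an
endpoint of its interval and would move outward. All other entries of $F_j$
are zero. The gains thus remain in their intervals, and corresponding entries
of $\tilde K_j$ and $F_j$ have a nonpositive product. Since $M_j$ is diagonal,
there is a constant $\bar V_\theta$ such that
\begin{equation}
\label{eq:proj}
V_\theta\leq\bar V_\theta,\qquad\tr(\tilde K_j^TM_jF_j)\leq0.
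\end{equation}
The law \eqref{eq:law_d} is discontinuous in the gains. Like Liu and Buss, we
do not address the existence of solutions for it. The following result applies
to every locally absolutely continuous solution.

\begin{theorem}
\label{thm:robust}
Keep the hypotheses of Theorem~\ref{thm:main}, but use the plant
\eqref{eq:plant_d} and the laws \eqref{eq:law_d}, with diagonal $M_j$ and gain
intervals as above. Suppose that
\begin{equation}
\label{eq:delta}
\delta\triangleq\max_{i\in\mathcal I}
\frac{\sqrt{\lambda_{\max}(P_i)}\,\bar d}{\alpha_ia}<1.
\end{equation}
Then every solution satisfies $\|e\|_P\leq\eta\epsilon<\rho$ on its interval
of existence for some $\eta<1$, and the closed-loop signals are bounded there.
Neither $\eta$ nor the bounds depend on that interval.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:Pi} with $v=e$ and $b=B_i\tilde K_iw+d$. As before, $V$
has no upward jumps. The Cauchy--Schwarz inequality gives
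$e^T\Pi d\leq\sqrt z\,\|d\|_P/\epsilon\leq g_i\delta\sqrt z/\epsilon$. In view
of \eqref{eq:proj}, the estimate \eqref{eq:Vdot} becomes
\[
\dot V\leq\frac{2g_i\sqrt z\,(\delta-\sqrt z)}{\epsilon(1-z)^2}.
\]
If $V>c\triangleq\bar V_\theta+\delta^2/(1-\delta^2)$, then $z>\delta^2$ and
$\dot V\leq0$. Hence $V\leq C\triangleq\max\{V(t_0),c\}$, and
$z\leq\eta^2\triangleq C/(1+C)$. The bound \eqref{eq:xm} is unaffected, and the
other signals are bounded as in Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
\label{rem:correction}
Theorem~2 of \citet{liu2021model} assumes
$A_{mi}^TP_i+P_iA_{mi}+P_i\prec-Q_i$, together with
\begin{equation}
\label{eq:printed}
\kappa_i\triangleq\lambda_{\min}(Q_i)-2h\lambda_{\max}(P_i)>0,\qquad
\max_i\frac{\lambda_{\max}(P_i)\,\bar d}{\sqrt{\kappa_i}}<\frac hg .
\end{equation}
Its proof uses $h/g$ as a lower bound for $\epsilon$, so the intended fraction
is evidently $g/h$. With this correction, the hypotheses imply ours. Put
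$\gamma_i=\kappa_i/\lambda_{\max}(P_i)$. Then $Q_i\succeq(2h+\gamma_i)P_i$, so
\eqref{eq:lyap} holds with
$\alpha_i=h+(1+\gamma_i)/2\geq\max\{h,\sqrt{\gamma_i}\}$. Consequently,
$\delta\leq\max_i\lambda_{\max}(P_i)\bar d/(a\sqrt{\kappa_i})<1$.
\end{remark}

\begin{remark}
The statement with $h/g$ is false. Take a single mode with $A=A_m=-2I_2$,
$B=B_m=[1,0]^T$, $f=f_m=0$, $P=\mathrm{diag}(1/4,1)$ and $Q=I_2/2$, so that
\eqref{eq:constants} gives $\mu=4$. Let $h=1/8$, $g=1/80$, $l=1/16$,
$\rho_0=2$, $\rho_\infty=\epsilon(t_0)=1$, $e(t_0)=0$ and $d=[0,4]^T$. Then
$A_m^TP+PA_m+P=-3P\prec-Q$, the conditions \eqref{eq:parameters} hold, and
\eqref{eq:printed} reads $\kappa=1/4>0$ and $8<10$. However, the second error
component satisfies $\dot e_2=-2e_2+4$ for every control input. Thus
$\|e\|_P\geq|e_2|$ and $e_2\to2>\rho_\infty$.
\end{remark}

\section{Numerical Illustration}
\label{sec:num}
Since the controller is unchanged, we only compare the dwell times. The
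mass-spring-damper example of \citet{liu2021model} has $\sqrt\mu=7.1$,
$\rho_\infty=1.5$, $l=0.02$, $h=0.12$ and $g=0.01$, so $\Lambda\approx11.07$.
The original threshold is $(\ln\Lambda)/(h-l)\approx24.05$~s. The threshold in
\eqref{eq:dwell} is approximately $\max\{20.04,\,19.60\}=20.04$~s.

\section{Conclusion}
In this paper, we reproved the tracking guarantee of Liu and Buss under their
matching conditions and slightly weaker rate and dwell time conditions. The
proof consists of one scalar comparison and one Lyapunov inequality for
$P/\epsilon^2$, applied to the tracking error and to the reference state. The
same inequality covers a common Lyapunov matrix and, with the corrected
disturbance condition, the projection-based scheme. The dwell time remains an
assumption on the closed-loop switching signal, and we do not treat the
question of how to enforce it.

\appendix

\section{Proof of Lemma \ref{lem:eps}}
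\label{apd:eps}
\begin{proof}
Suppose that $a<\epsilon(t_k)<\rho(t_k)$, as is the case for $k=0$. For
$t=t_k+\tau$ before the next switch, we have
$\epsilon(t)=a+(\epsilon(t_k)-a)\mathrm e^{-h\tau}$ and
$\rho(t_k)=\rho_\infty+\mathrm e^{l\tau}(\rho(t)-\rho_\infty)$. Hence
\[
a<\epsilon(t)<\big[a+(\rho_\infty-a)\mathrm e^{-h\tau}\big]
+\big[\mathrm e^{-(h-l)\tau}\big]\big(\rho(t)-\rho_\infty\big).
\]
The two brackets are at most $\rho_\infty$ and $1$, so $\epsilon(t)<\rho(t)$.
If there is a next switch, the same formulas give these strict inequalities
for $\epsilon(t_{k+1}^-)$, with $\tau=t_{k+1}-t_k$. For this $\tau$, condition
\eqref{eq:dwell} says exactly that the brackets are at most
$\rho_\infty/\sqrt\mu$ and $1/\sqrt\mu$. Therefore
$a<\epsilon(t_{k+1})=\sqrt\mu\,\epsilon(t_{k+1}^-)<\rho(t_{k+1})$, and the
claim follows by induction.
\end{proof}

\section{Proof of Lemma \ref{lem:Pi}}
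\label{apd:Pi}
\begin{proof}
At a switch, $v^TPv$ grows by a factor of at most $\mu$, while $\epsilon^2$ is
multiplied by $\mu$. Their quotient $\|v\|_\Pi^2$ thus does not increase.
Between switches, \eqref{eq:lyap} gives
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|v\|_\Pi^2
\leq-\frac{\alpha_i\epsilon+\dot\epsilon}{\epsilon}\|v\|_\Pi^2+v^T\Pi b,
\]
and $\alpha_i\epsilon+\dot\epsilon=g_i+(\alpha_i-h)(\epsilon-a)\geq g_i$. This
proves the first inequality in \eqref{eq:key}. The second follows from
$v^T\Pi b\leq\|v\|_\Pi\|b\|_\Pi=\|v\|_\Pi\|b\|_P/\epsilon$.
\end{proof}

\end{document}
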